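# How Much Shared Randomness Does Differentially Private Multi-Party Data Release Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-party data release, parties holding different attributes of the same $n$ subjects each publish a differentially private summary, from which anyone can fit linear regressions. Wu et al. (2022) let the parties share a random mixing matrix. We ask how many random bits must be shared if the release is to be accurate on every bounded dataset.

Let $v=d_{\max}/\varepsilon^2$, where $d_{\max}$ is the number of attributes per party. With at most $\log_2 n-3\log_2 v$ shared bits, every release has mean squared error $\Omega(v^2/n)$ on some regression coefficient, so nothing improves on adding noise to each entry. Earlier lower bounds in this model were of order $v/n$. With $\log_2 n$ bits the error drops to the optimal $\Theta(v/n)$. For large $v$ and $n\ge v^3$, reaching this rate requires $\log_2 n-O(1)$ bits. We also show that constant accuracy from $\ell$ shared bits takes $\Theta(v+v^2/2^\ell)$ subjects. These rates are tight up to constants under concentrated differential privacy, and up to factors of $\log(1/\delta)$ under $(\varepsilon,\delta)$-differential privacy.

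## 1 Introduction

Several institutions may hold different measurements on the same people while being unable to pool them. Wu et al. (2022) proposed that each institution publish a differentially private (DP) version of its own columns, so that the public can later regress any attribute on any others. They gave two algorithms. DGM-OLS adds Gaussian noise to every entry and needs no coordination. RMGM-OLS first multiplies every party's table by one random $k\times n$ sign matrix $B$, which one party draws and sends to the rest.

The matrix $B$ is the only object that passes between the parties, and it buys a better dependence on the privacy noise. Could a better local algorithm do without it? If not, how many of its $kn$ random bits are needed?

For independent, identically distributed, centered rows, no randomness needs to be shared. Sums over fixed batches attain the optimal rate (Chakraborty et al., 2025; Zare Moayedi et al., 2026), because the sampling supplies the randomness. However, the rows of a real table may be ordered by time, place or household. Both algorithms of Wu et al. tolerate this, since their analysis shows that the release approximates the second moments of *any fixed* bounded table. We study the shared randomness needed for that guarantee.

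In summary, the threshold is $\log_2 n$ bits, and the whole benefit comes from the last $O(\log v)$ of them. Suppose the shared seed takes $N$ values and $n\ge v^3$. Up to constants, we prove the following bounds on the best mean squared error.

| Number of seeds | Lower bound | Upper bound |
|---|---|---|
| $N\le n/v^3$ | $v^2/n$ | $v^2/n$ |
| $n/v^3\le N\le n$ | $\frac vn(n/N)^{1/3}$ | $\min\{v^2/n,\ \frac vn(n/N)^{1/2}\}$ |
| $N\ge n$ | $v/n$ | $v/n$ |

The lower bounds allow arbitrary mechanisms, message lengths and learners. The first row says that, with a short seed, a party that sees its whole table can do no better than one that randomizes each entry separately. To our knowledge this is new even for two parties with one bit per subject and no shared seed. In that case the optimal error for the inner product is $\Theta(\min\{n,\sqrt n/\varepsilon^2\})$, compared with $\Theta(\min\{n,\sqrt n/\varepsilon\})$ with a long seed.

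The bounds in the middle row do not match. We close this gap up to logarithms for linear releases, a class that contains both algorithms of Wu et al.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition 1 (Differential privacy).** Two tables are neighbours if they differ in one row. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all neighbours $D,D'$ and events $E$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all neighbours and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the output laws is at most $\alpha\rho$.

**Lemma 1 (Gaussian mechanism; Dwork and Roth, 2014; Bun and Steinke, 2016).** Let $0<\varepsilon\le1$. Add independent $\mathcal N(0,\Delta^2\sigma^2)$ noise to each coordinate of a function with $\ell^2$ sensitivity $\Delta$. The result is $(\varepsilon^2/2)$-zCDP if $\sigma=1/\varepsilon$, and $(\varepsilon,\delta)$-DP if $\sigma=\sqrt{2\log(1.25/\delta)}/\varepsilon$.

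**Lemma 2 (Concentration).**

1. (Hanson–Wright; Rudelson and Vershynin, 2013.) There is an absolute $c_0>0$ such that, for a uniform sign vector $\omega$ and any square matrix $Q$,
$$\mathbb P[|\omega^\top Q\omega-\operatorname{tr}Q|>t]\le2\exp\big(-c_0\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
2. (Tropp, 2012.) Let $A$ be a linear combination of fixed symmetric $n\times n$ matrices with independent centered Gaussian coefficients. If $\mathbb EA^2\preceq\theta^2I$, then $\mathbb P[\|A\|\ge t]\le2ne^{-t^2/(2\theta^2)}$.

For a function $u(g,g')$ on $\mathbb R^n\times\mathbb R^n$ and a matrix $K$, define
$$\partial_Ku=\sum_{i,j}K_{ij}\frac{\partial^2u}{\partial g_i\,\partial g'_j}.$$
A pair $(g,g')$ is *$C$-correlated* if it is jointly Gaussian, each vector has law $\mathcal N(0,I)$, and $\mathbb E[gg'^\top]=C$.

**Lemma 3 (Gaussian identities).** Let $(g,g')$ be $C$-correlated, with $\|C\|<1$.

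1. (Price, 1958.) If $u$ is smooth with derivatives of polynomial growth, the derivative of $C\mapsto\mathbb Eu(g,g')$ in direction $K$ is $\mathbb E\,\partial_Ku(g,g')$.
2. (Mehler's formula; Janson, 1997, Chapter 4.) Let $u,u'$ be square-integrable functions on Gaussian space $\mathbb R^n$. Let $u_k,u'_k\in(\mathbb R^n)^{\otimes k}$ be their symmetric Hermite coefficients, normalized so that $\mathbb Eu(g)^2=\sum_k\|u_k\|^2$. Then $\mathbb E[u(g)u'(g')]=\sum_{k\ge0}\langle u_k,C^{\otimes k}u'_k\rangle$.

## 3 Notation and Problem Setup

**Notations.** Party $j\in[m]$ holds $D^j\in[-1,1]^{n\times d_j}$. The joint table is $D=[D^1,\dots,D^m]$, and $G=D^\top D/n$ is its Gram matrix. Let $d_{\max}=\max_jd_j$, $0<\varepsilon\le1$, and
$$v=d_{\max}/\varepsilon^2\ge1.$$
For the lower bounds we assume $d_1=d_2=d_{\max}$.

**Dataset release algorithm.** An *$N$-seed release* has three steps.

1. A seed $s$, uniform on $[N]$ and independent of the data, is given to all parties.
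2. Party $j$ computes an arbitrary message $M^j$ from $D^j$, $s$ and its own independent coins.
3. The seed and the messages are published.

Thus $\log_2N$ random bits are shared. A matrix that is fixed once and for all, and so may be known to whoever chooses the data, corresponds to $N=1$. We write $\mathbb E_s$ for the average over seeds.

**Privacy constraint.** For every value of the seed, each party's mechanism must be $(\varepsilon^2/2)$-zCDP, or else $(\varepsilon,\delta)$-DP with $0\le\delta\le1/(8v)$. All our lower bounds hold under either requirement.

**Utility target.** A learner maps the release to an estimate $\hat G$. Its risk is
$$\mathcal R=\sup_D\max_{a,a'}\ \mathbb E(\hat G_{aa'}-G_{aa'})^2,$$
where the expectation is over the seed and all coins. We drop the i.i.d. assumption of Wu et al., which their proofs use only to pass from $G$ to its population value.

This risk governs regressions whose label and features are chosen after the release. Take $p$ features whose Gram block satisfies $H\succeq\kappa I$, and let $\mathbf c$ be their Gram entries with the label. The least squares solution is $\mathbf w=H^{-1}\mathbf c$. Project the estimates of $(H,\mathbf c)$ onto the convex set $\{H\succeq\kappa I\}$ and put $\hat{\mathbf w}=\hat H^{-1}\hat{\mathbf c}$. Since
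$$\hat{\mathbf w}-\mathbf w=\hat H^{-1}\big(\hat{\mathbf c}-\mathbf c-(\hat H-H)\mathbf w\big),\qquad\|\mathbf w\|\le\sqrt p/\kappa,$$
we get $\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\lesssim p^3\kappa^{-4}\mathcal R$.

Conversely, if column $a$ consists of signs, then $G_{aa'}$ is exactly the coefficient for regressing column $a'$ on column $a$. Theorems 2 and 3 use only sign tables, so they are lower bounds for regression on a single feature.

## 4 Methodology

We first give a release that uses a seed of any prescribed length. We then give two lower bounds. The first hides a single correlation from all seeds, and the second hides a different correlation from each seed. Proofs are in the Appendix.

### 4.1 Seeded Block Mixing

Let $\nu=4v$ for zCDP, and $\nu=8v\log(1.25/\delta)$ for $(\varepsilon,\delta)$-DP with $\delta>0$. Split the rows into $k=\lceil n/b\rceil$ fixed blocks of size at most
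$$b=\min\Big\{n,\ \Big\lceil\nu\sqrt{\min\{N,n\}/n}\Big\rceil\Big\}.$$
Fix a public list $\omega_1,\dots,\omega_N\in\{\pm1\}^n$. The data may depend on this list.

> **Algorithm 1 (Seeded block mixing)**
>
> **Dataset Release**
> 1. Form $B_s\in\{0,\pm1\}^{k\times n}$. Its $i$-th column has the single nonzero entry $\omega_{s,i}$, in the position of the block containing row $i$.
> 2. Party $j$ publishes $M^j=B_sD^j+R^j$, where $R^j$ has independent $\mathcal N(0,\nu)$ entries.
>
> **Training Algorithm**
> 1. With $M=[M^1,\dots,M^m]$, compute $(M^\top M-k\nu I)/n$. Clip its entries to $[-1,1]$ to obtain $\hat G$.
> 2. Solve the chosen regression from $\hat G$, as in Section 3.

The sensitivity of $B_sD^j$ is at most $2\sqrt{d_{\max}}$, so Lemma 1 gives privacy for every seed. When $d_{\max}=1$, Laplace noise of variance $\nu=8v$ gives pure $\varepsilon$-DP, and the next theorem still holds.

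Larger blocks reduce the noise-times-noise term, whose contribution to the risk is $\nu^2/(nb)$. They also introduce cross terms between rows. With a good list, these contribute $b/\min\{N,n\}$. The choice of $b$ balances the two.

**Theorem 1.** For every $n$ and $N$ there is a list for which Algorithm 1 satisfies
$$\mathcal R\lesssim\min\Big\{1,\ \frac{\nu^2}{n},\ \frac\nu n\max\Big\{1,\sqrt{\frac nN}\Big\}\Big\}.$$
A uniformly random list has this property with probability at least $1-(4/e^2)^n$.

**Comparison with DGM-OLS.** For $N\le n/\nu^2$ the blocks have size one, and Algorithm 1 is the DGM release up to known signs. We next show that no other algorithm makes better use of a sufficiently short seed.

### 4.2 Hiding One Correlation from All Seeds

Let party 1 hold a column $x$ and party 2 a column $y$, with independent entries whose means we control. The Fisher information of a party's message about these means is an $n\times n$ matrix. Privacy bounds its average trace by $n/v$ for some column. Hence, on a subspace containing most directions, the information is $O(1/v)$ per direction.

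If we correlate $x$ and $y$ only inside such a subspace, their inner product moves almost as much as if we correlated them everywhere. The information about the correlation, however, is a product of the two parties' information matrices. It is only $O(n/v^2)$.

For a nonlinear mechanism, the subspace depends on the data. We therefore generate the means by two Brownian motions, and continually steer their correlation toward the currently uninformative directions.

**Theorem 2.** Every $N$-seed release and every learner satisfy
$$\mathcal R\gtrsim\min\Big\{1,\ \frac vn+\frac{v^2}{nN}\Big\}.$$

This settles $N=1$ for all $n$. It weakens as $N$ grows, because the informative subspaces of about $v$ seeds can cover all of $\mathbb R^n$.

### 4.3 Hiding a Separate Correlation from Each Seed

To handle many more seeds, let $P_s$ project onto a subspace that is uninformative for seed $s$. We use a cross-covariance close to $\sum_s\xi_sP_s$, with independent centered coefficients $\xi_s$. The release with seed $s$ may reveal all the other coefficients. It still determines $\xi_s$ only to within $v/\sqrt n$, and the normalized inner product is uncertain by the same amount.

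Because the coefficients have random signs, the total correlation has typical size $v\sqrt{N/n}$. There is therefore room for a number of seeds proportional to $n$. Treating seeds in groups extends the argument up to $N=n$.

**Theorem 3.** For $N\le n$, every $N$-seed release and every learner satisfy
$$\mathcal R\gtrsim\min\Big\{\frac1v,\ \frac{v^2}n,\ \frac vn\Big(\frac nN\Big)^{1/3}\Big\}.$$

The term $1/v$ can be omitted when $n\ge v^3$. In the hard instances of Theorems 2 and 3, each of the two parties' tables is uniformly distributed on its own. Neither party can detect the difficulty by inspecting its data.

The exponent $1/3$ arises because a nonlinear mechanism might use the correlation planted for other seeds as common randomness. A linear mechanism cannot. Call a release *linear* if $M^j=B_s^jD^j+R^j$, where the $B_s^j$ are arbitrary matrices with columns of norm at most one, and the entries of $R^j$ are i.i.d. centered Gaussians of variance at least $v$.

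**Theorem 4.** For $n\ge2$ and $N\le n$, every linear $N$-seed release and every learner satisfy
$$\mathcal R\gtrsim\frac1{\log^3n}\min\Big\{1,\ \frac{v^2}n,\ \frac vn\sqrt{\frac nN}\Big\}.$$

### 4.4 The Number of Shared Bits

Let $\mathcal R^*$ be the infimum of the risk over $N$-seed releases under zCDP. Theorems 1–3 give the following.

**Corollary 1.**

1. *Short seeds do not help.* If $N\le n/v^3$, then $\mathcal R^*\asymp v^2/n$.
2. *Logarithmic seeds suffice.* If $N\ge n$, then $\mathcal R^*\asymp\min\{1,v/n\}$.
3. *Logarithmic seeds are necessary.* There is an absolute $c>0$ such that, for $n\ge v^3$ and $1\le\lambda\le cv$, risk at most $\lambda v/n$ requires
$$\log_2N\ge\log_2n-3\log_2\lambda-O(1).$$
4. *Constant accuracy.* For each sufficiently small constant $\alpha>0$ and every $N$, the number of subjects needed for risk $\alpha$ is $\Theta_\alpha(v+v^2/N)$.

The same statements hold under pure DP when $d_{\max}=1$. Under $(\varepsilon,\delta)$-DP the lower bounds are unchanged, and $v$ is replaced by $v\log(1/\delta)$ in the upper bounds.

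## 5 Related Work

**Private estimation from vertically partitioned data.** The release model, shared mixing and de-biasing come from Wu et al. (2022). Chakraborty et al. (2025) found the minimax rate for a correlation between two servers, using noisy batch sums. Zare Moayedi et al. (2026) treat covariance matrices, and Auddy et al. (2026) treat regression. For balanced parties, these non-interactive rates correspond to $v/n$ per entry or coefficient, up to logarithms. They concern i.i.d. rows, on which the $v^2/n$ barrier does not arise. Amorino and Gloter (2025) obtain the rate $1/(n\varepsilon^4)$ for a pairwise moment when each entry must pass through its own local channel. Our lower bounds reach this rate without restricting how a party processes its table.

**Two-party privacy and simultaneous messages.** McGregor et al. (2010) and Haitner et al. (2022) show that private inner products need error about $\sqrt n$ at constant $\varepsilon$, even with interaction. Without privacy, the gap between private and public coins for simultaneous messages is classical (Newman and Szegedy, 1996; Babai and Kimmel, 1997). Part 4 of Corollary 1 is a privacy analogue of that gap. Theorem 1 combines batch sums with sign sketches (Alon et al., 1999) and the sampling argument of Newman (1991).

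**Shared randomness in distributed testing.** The idea of attacking private-coin protocols along the small eigenvalues of an information matrix appears in Acharya, Canonne and Tyagi (2020) and Szabó et al. (2023). Acharya, Canonne, Han, Sun and Tyagi (2020) extend it to short seeds in goodness-of-fit testing. There, each bit helps by a constant factor until the benefit saturates. Theorem 2 adapts this idea to information matrices that depend on the data. Theorem 3 shows a different behaviour, in which the first $\log_2n-3\log_2v$ bits gain only a constant in total. It is similar in spirit to seed-length bounds for extractors (Radhakrishnan and Ta-Shma, 2000).

**Information inequalities.** Lemma 4 below is a standard bound on Fisher information under privacy (Barnes et al., 2020), proved by the fingerprinting method (Dwork et al., 2015). Chakraborty et al. (2025) apply Fisher information to vertically partitioned data. The integration by parts in Theorem 3 is the argument behind the van Trees inequality (Gill and Levit, 1995).

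## 6 Conclusion

For accuracy on arbitrary bounded tables, the shared mixing matrix can be replaced by $\log_2n$ shared bits. Removing $3\log_2v$ of those bits destroys the whole advantage over entrywise noise, whatever mechanism the parties use.

**Future work.** We have not determined the risk of nonlinear releases for all $N$ between $n/v^3$ and $n$. By Theorem 4, any substantial improvement on Algorithm 1 there must leave the linear class. Our list of $n$ sign vectors is also obtained by sampling. Four-wise independent signs give an explicit list with the optimal rate at $2\log_2n+O(1)$ bits, and an explicit list at $\log_2n+O(1)$ bits remains to be found.

## Appendix A. Proofs of Useful Lemmas

Fix a release and a learner with risk $\mathcal R$. Clip the estimates to $[-1,1]$, which does not increase the risk. Give parties $3,\dots,m$ fixed tables, and regard their messages as part of the learner's coins.

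Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\psi=\Phi-\frac12$. Given $g\in\mathbb R^n$, draw independent signs $x_i$ with means $\psi(g_i)$. The score $z=\nabla_g\log\mathbb P_g(x)$ has independent centered coordinates, and
$$z_i=\frac{x_i\varphi(g_i)}{1+x_i\psi(g_i)},\qquad|z_i|\le1,\qquad\mathbb Ez_i^2=\frac{\varphi(g_i)^2}{1-\psi(g_i)^2}\le\frac14.$$
Party 1 holds $x$ in a column $a$ and independent uniform signs in its other columns. For fixed $s$ and $g$, define
$$S=\mathbb E[z\mid M^1],\qquad J_s(g)=\mathbb E[SS^\top].$$
Then $0\preceq J_s(g)\preceq I$. For party 2, define $y,z',S',J'_s(g')$ in the same way from $g'$ and a column $a'$. Given $(g,g')$, the two tables are independent. Let $\bar J_s,\bar J'_s$ be the means of $J_s,J'_s$ under $\mathcal N(0,I)$.

The map $J_s$ is smooth with bounded derivatives. To see this, take densities with respect to the sum over $x$ of the laws of $M^1$ given $x$. At each message, the density $q_g$ of $M^1$ is a convex combination of the numbers $\mathbb P_g(x)\ge4^{-n}$, and $J_s=\int\nabla q_g\nabla q_g^\top/q_g$.

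**Lemma 4 (Information budget).** The columns $a,a'$ can be chosen so that $\mathbb E_s\operatorname{tr}\bar J_s\le n/v$ and $\mathbb E_s\operatorname{tr}\bar J'_s\le n/v$.

*Proof.* Fix $s$. Generate every column of $D^1$ as above from its own independent standard Gaussian vector, and condition on these vectors. Let $\zeta\in\mathbb R^{d_{\max}}$ collect the scores of one row. Put $\mu(M^1)=\mathbb E[\zeta\mid M^1]$ and $Q=\mathbb E\|\mu(M^1)\|^2$.

Let $\tilde M$ be the message obtained after resampling that row. It has the law of $M^1$ and is independent of $\zeta$. The variables $T=\langle\zeta,\mu(M^1)\rangle$ and $\tilde T=\langle\zeta,\mu(\tilde M)\rangle$ satisfy
$$\mathbb ET=Q,\qquad\mathbb E\tilde T=0,\qquad\mathbb E\tilde T^2\le Q/4,\qquad|T|,|\tilde T|\le d_{\max}.$$

Under $(\varepsilon,\delta)$-DP, integrating tail probabilities gives
$$\mathbb ET_+\le e^\varepsilon\mathbb E\tilde T_++d_{\max}\delta,\qquad\mathbb ET_-\ge e^{-\varepsilon}\mathbb E\tilde T_--d_{\max}\delta.$$
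Since $\mathbb E\tilde T_+=\mathbb E\tilde T_-\le\sqrt Q/4$, we get $Q\le\frac12\sinh(\varepsilon)\sqrt Q+2d_{\max}\delta$. Hence $Q\le\frac14\sinh^2\varepsilon+4d_{\max}\delta\le\varepsilon^2$.

Under zCDP, the $\chi^2$ divergence between the laws of $(\zeta,M^1)$ and $(\zeta,\tilde M)$ is at most $e^{\varepsilon^2}-1\le2\varepsilon^2$, by convexity. Cauchy–Schwarz gives $Q\le\sqrt{2\varepsilon^2Q/4}$, so again $Q\le\varepsilon^2$.

Now sum over rows. In the terms belonging to column $a$, remove the conditioning on the other columns' Gaussian vectors. This makes those columns uniform, and by Jensen's inequality it can only decrease the terms. Thus the values of $\operatorname{tr}\bar J_s$ over the $d_{\max}$ choices of $a$ sum to at most $n\varepsilon^2$. Average over $s$ and take the best column. The same argument applies to party 2. ∎

Fix these columns. Let $f_s$ be the estimate of $G_{aa'}=x^\top y/n$ under seed $s$, and define the following functions of $(g,g')$:
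$$F_s=\mathbb E[f_s\mid g,g'],\qquad\tau=\frac1n\sum_i\psi(g_i)\psi(g'_i),\qquad e_s=\mathbb E[(f_s-\tau)^2\mid g,g']^{1/2}.$$
Both $F_s$ and $\tau$ are polynomials in the $\psi(g_i)$ and $\psi(g'_i)$, so they have bounded derivatives of all orders.

**Lemma 5.** We have $\mathcal R\ge1/(5n)$. At every $(g,g')$, we have $|\mathbb E_sF_s-\tau|\le\sqrt{\mathcal R}$ and $\mathbb E_se_s^2\le12\mathcal R$.

*Proof.* Take $x,y$ independent and uniform, and reveal $y$ to the learner. Averaging the posterior variance of $x^\top y$ over $y$ removes the cross terms, so
$$\mathcal R\ge n^{-2}\sum_i\mathbb E\operatorname{Var}(x_i\mid M^1,s).$$
For each $s$, the laws of $M^1$ given $x_i=1$ and $x_i=-1$ have total variation distance at most $4/5$. Indeed, the distance is at most $1-e^{-\varepsilon}+\delta$ under approximate DP, and at most $1/2$ under zCDP by Pinsker's inequality. This distance equals $\mathbb E|\mathbb E[x_i\mid M^1]|$, so each expected variance is at least $1/5$.

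Given $(g,g')$, the variable $x^\top y/n$ has mean $\tau$ and variance at most $1/n$. This gives the second claim, and also $\mathbb E_se_s^2\le2\mathcal R+2/n\le12\mathcal R$. ∎

**Lemma 6 (Mixed derivatives).** For every matrix $K$,
$$|\partial_KF_s|\le e_s\,\|J_s(g)^{1/2}KJ'_s(g')^{1/2}\|_F,\qquad\partial_K\tau=\frac1n\sum_iK_{ii}\varphi(g_i)\varphi(g'_i).$$
Moreover $0\le\varphi(g_i)\varphi(g'_i)\le\frac1{2\pi}$. Under any coupling of standard Gaussian vectors $g,g'$, this product has mean at least $\frac1{2\pi e}$.

*Proof.* Differentiate the law of $(x,y)$. Since $(x,M^1)$ and $(y,M^2)$ are independent given $(g,g')$,
$$\partial_KF_s=\mathbb E[f_s\,z^\top Kz']=\mathbb E[f_s\,S^\top KS']=\mathbb E[(f_s-\tau)S^\top KS'].$$
Apply Cauchy–Schwarz with $\mathbb E(S^\top KS')^2=\operatorname{tr}(K^\top J_sKJ'_s)$. The formula for $\tau$ is immediate. The last claim is Jensen's inequality for $\exp(-(g_i^2+g_i'^2)/2)$. ∎

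**Lemma 7 (Random correlation).** Let $C$ be a random symmetric matrix with $\|C\|<1$, $\mathbb EC=0$ and $\mathbb EC^2\preceq\theta^2I$. Let $(g,g')$ be $C$-correlated given $C$. For square-integrable maps $u,u'$ into a Euclidean space,
$$\big|\mathbb E\langle u(g),u'(g')\rangle-\langle\mathbb Eu(g),\mathbb Eu'(g')\rangle\big|\le\theta^2\sqrt{\mathbb E\|u(g)\|^2\,\mathbb E\|u'(g')\|^2}.$$

*Proof.* By Cauchy–Schwarz it suffices to treat scalar maps. In Mehler's formula, the term $k=0$ is the product of the means, and the term $k=1$ has expectation zero. For $k\ge2$, let $C_{(j)}$ act by $C$ on the $j$-th tensor factor. Since $\|C\|\le1$,
$$|\langle u_k,C^{\otimes k}u'_k\rangle|\le\|C_{(1)}u_k\|\,\|C_{(2)}u'_k\|.$$
The expectation of the right side is at most $\theta^2\|u_k\|\|u'_k\|$. Sum over $k$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs in Section 4

### Proof of Theorem 1

Clipping gives $\mathcal R\le4$, so we may assume $\nu\le n$. Put $N'=\min\{N,n\}$.

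**1. Mixing error.** For $x,y\in[-1,1]^n$, let
$$Z_s(x,y)=\big((B_sx)^\top B_sy-x^\top y\big)/n.$$
Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. This function is convex.

Draw the list uniformly. We have $Z_s=\omega_s^\top Q\omega_s-\operatorname{tr}Q$, where $Q$ is the block-diagonal part of $xy^\top/n$. Both $\|Q\|_F^2$ and $\|Q\|$ are at most $b/n$. By Lemma 2, the variable $Y_s=c_0nh(Z_s)/(2b)$ satisfies $\mathbb P[Y_s>t]\le2e^{-t}$, and so $\mathbb Ee^{Y_s/2}\le3$. Therefore
$$\mathbb P\Big[\sum_sY_s>4(N+n)\Big]\le3^Ne^{-2N-2n}\le e^{-2n}.$$
Take a union bound over the $4^n$ pairs of sign vectors. Since $\mathbb E_sh(Z_s(x,y))$ is convex in each argument, its maximum over the cube is attained at such a pair. With probability at least $1-(4/e^2)^n$, we obtain
$$\Lambda:=\sup_{x,y\in[-1,1]^n}\mathbb E_sh(Z_s(x,y))\lesssim b/N'.$$
Fix such a list. If $b=1$, then $\Lambda=0$.

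**2. Privacy noise.** Let $x,y$ be two columns of $D$, with noise columns $R_x,R_y$. Before clipping, the error is $Z_s(x,y)+V/n$, where
$$V=(B_sx)^\top R_y+(B_sy)^\top R_x+R_x^\top R_y-k\nu\,\mathbf 1\{\text{same column}\}.$$
For Gaussian or Laplace noise,
$$\mathbb E[V^2\mid s]\lesssim\nu\|B_sx\|^2+\nu\|B_sy\|^2+k\nu^2.$$
Also $\|B_sx\|^2\le n(2+h(Z_s(x,x)))$ and $k\le2n/b$. After clipping, the squared error is at most $8h(Z_s(x,y))+2V^2/n^2$. Using $\nu\le n$, we conclude that
$$\mathcal R\lesssim\Lambda+\frac\nu n+\frac{\nu^2}{nb}.$$

**3. Block length.** If $\nu\sqrt{N'/n}\le1$, then $b=1$ and $\mathcal R\lesssim\nu^2/n\le\nu/\sqrt{nN'}$. Otherwise $b\asymp\nu\sqrt{N'/n}$ and $\mathcal R\lesssim\nu/\sqrt{nN'}\le\nu^2/n$. ∎

### Proof of Theorem 2

**1. The coupling.** Let $K_t(w,w')$ be a field of symmetric matrices with $0\preceq K_t\preceq I$, continuous in $t\in[0,1]$ and uniformly Lipschitz in $(w,w')$. Take independent standard Brownian motions $W,W''$ in $\mathbb R^n$, and solve
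$$dW'_t=\tfrac12K_t\,dW_t+(I-K_t^2/4)^{1/2}\,dW''_t,\qquad W'_0=0,$$
where $K_t=K_t(W_t,W'_t)$. The coefficients are Lipschitz, so a solution exists. By Lévy's characterization, $W'$ is a standard Brownian motion.

With fresh independent standard Gaussian vectors $Z,Z'$, put
$$g^t=W_t+\sqrt{1-t}\,Z,\qquad g'^t=W'_t+\sqrt{1-t}\,Z'.$$
Each is standard Gaussian, and they are independent given $(W_t,W'_t)$. Define $J_{s,t}(w)=\mathbb EJ_s(w+\sqrt{1-t}\,Z)$, and define $J'_{s,t}$ likewise.

**2. Change in bias.** Let $\beta=\mathbb E_sF_s-\tau$ and
$$u_t(w,w')=\mathbb E\,\beta(w+\sqrt{1-t}\,Z,\ w'+\sqrt{1-t}\,Z').$$
This function solves the backward heat equation. In Itô's formula, the only remaining drift comes from the covariation of $W$ and $W'$. Thus
$$\mathbb Eu_1(W_1,W'_1)-u_0(0,0)=\frac12\int_0^1\mathbb E\,(\partial_{K_t}\beta)(g^t,g'^t)\,dt.$$
By Lemma 5, the left side has absolute value at most $2\sqrt{\mathcal R}$.

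Suppose that, for every $t$,
$$\mathbb E\operatorname{tr}(I-K_t)\le\frac n6,\qquad\mathbb E\,\mathbb E_s\operatorname{tr}\big(K_tJ_{s,t}(W_t)K_tJ'_{s,t}(W'_t)\big)\le\mathcal I.\tag{1}$$
Lemma 6 and the first inequality give
$$\mathbb E\,\partial_{K_t}\tau\ge\frac1{2\pi}\Big(\frac1e-\frac16\Big)\ge\frac1{32}.$$
Lemmas 5 and 6, Cauchy–Schwarz and the conditional independence of $g^t,g'^t$ give $\mathbb E\,\mathbb E_s|\partial_{K_t}F_s|\le\sqrt{12\mathcal R\mathcal I}$. Hence
$$\frac1{32}\le4\sqrt{\mathcal R}+\sqrt{12\mathcal R\mathcal I},\qquad\text{so}\qquad\mathcal R\gtrsim\min\{1,1/\mathcal I\}.\tag{2}$$

**3. Two choices of $K_t$.** For $K_t=I$, Lemma 4 and $J'_{s,t}\preceq I$ give (1) with $\mathcal I=n/v$.

Next take
$$\Sigma_t(w,w')=\mathbb E_s\big[J_{s,t}(w)+J'_{s,t}(w')\big],\qquad K_t=\Big(I+\frac v{12}\Sigma_t\Big)^{-1}.$$
This field has the required regularity because $J_s$ and $J'_s$ have bounded derivatives. We have $I-K_t\preceq v\Sigma_t/12$, and $\mathbb E\operatorname{tr}\Sigma_t\le2n/v$ by Lemma 4. This proves the first inequality in (1).

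For the second, note that $\mathbb E_sJ_{s,t}\preceq\Sigma_t$ and $J'_{s,t}\preceq N\Sigma_t$. The eigenvalues of $K_t\Sigma_t$ lie in $[0,12/v]$. Therefore
$$\mathbb E_s\operatorname{tr}(K_tJ_{s,t}K_tJ'_{s,t})\le N\operatorname{tr}\big((K_t\Sigma_t)^2\big)\le144\,nN/v^2.$$
Applying (2) to both choices proves the theorem. ∎

### Proof of Theorem 3

Set
$$L=\big\lceil v(N/n)^{1/3}\big\rceil\le2v,\qquad\theta^2=\frac{L}{800v}\le\frac1{400}.$$

**1. Uninformative subspaces.** Call a seed *good* if $\operatorname{tr}(\bar J_s+\bar J'_s)\le4n/v$. By Lemma 4 and Markov's inequality, at least half of the seeds are good. Partition them into $q\le\lceil N/L\rceil$ groups of size at most $L$.

For a group $\gamma$, the matrix $\sum_{s\in\gamma}\bar J_s$ has trace at most $4Ln/v$. Let $P_\gamma$ project onto its eigenvectors with eigenvalue at most $8L/v$. Then, for every $s\in\gamma$,
$$\operatorname{tr}P_\gamma\ge\frac n2,\qquad\operatorname{tr}(P_\gamma\bar J_sP_\gamma\bar J'_s)\le\frac{32Ln}{v^2}.\tag{3}$$

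**2. The prior.** Let the $\xi_\gamma$ be independent $\mathcal N(0,\eta^2)$ variables, where $\eta^2=\theta^2/q$. Define
$$A=\sum_\gamma\xi_\gamma P_\gamma,\qquad C=A(I+A^2)^{-1}.$$
Then $\|C\|\le1/2$ and $\mathbb EC^2\preceq\mathbb EA^2\preceq\theta^2I$. Since $C$ is odd in $\xi$, we also have $\mathbb EC=0$. Given $\xi$, draw a $C$-correlated pair $(g,g')$. Each of $g$ and $g'$, taken separately, is independent of $\xi$.

Fix a good seed $s$ and its group $\gamma$. Write $P=P_\gamma$ and $K=\partial C/\partial\xi_\gamma$. With $U=(I-\mathrm iA)^{-1}$, we have $C=\operatorname{Im}U$ and $K=\operatorname{Re}(UPU)$. Moreover $\|U\|\le1$ and $U-I=\mathrm iAU=\mathrm iUA$. The identity
$$UPU-P=(U-I)PU+P(U-I)$$
therefore shows that, for all $0\preceq J,J'\preceq I$,
$$\|J^{1/2}(K-P)J'^{1/2}\|_F\le\|J^{1/2}A\|_F+\|AJ'^{1/2}\|_F.\tag{4}$$

**3. The target depends on $\xi_\gamma$.** By (4) with $J=J'=I$,
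$$\frac1n\mathbb E\sum_i|(K-P)_{ii}|\le\frac{2\,\mathbb E\|A\|_F}{\sqrt n}\le2\theta.$$
Together with Lemma 6 and (3), this gives
$$\mathbb E\,\partial_K\tau\ge\frac1{2\pi}\Big(\frac1{2e}-2\theta\Big)\ge\frac1{80}.\tag{5}$$

**4. The release carries little information about $\xi_\gamma$.** Let
$$\mathcal I_s=\mathbb E\|J_s(g)^{1/2}KJ'_s(g')^{1/2}\|_F^2.$$
Apply Lemma 7 to $PJ_sP$ and $J'_s$. Since $\|J\|_F^2\le\operatorname{tr}J$ for $0\preceq J\preceq I$, (3) yields
$$\mathbb E\operatorname{tr}\big(PJ_s(g)PJ'_s(g')\big)\le\frac{32Ln}{v^2}+\theta^2\sqrt{\operatorname{tr}\bar J_s\operatorname{tr}\bar J'_s}\le\frac{32Ln}{v^2}+\frac{2\theta^2n}v.$$
Since $A$ is independent of $g$, and also of $g'$,
$$\mathbb E\|J_s(g)^{1/2}A\|_F^2+\mathbb E\|AJ'_s(g')^{1/2}\|_F^2=\operatorname{tr}\big(\mathbb E[A^2](\bar J_s+\bar J'_s)\big)\le\frac{4\theta^2n}v.$$
Combining these bounds with (4), we get
$$\mathcal I_s\le3\Big(\frac{32Ln}{v^2}+\frac{6\theta^2n}v\Big)\le\frac{97Ln}{v^2}.\tag{6}$$

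**5. Conclusion.** Gaussian integration by parts in $\xi_\gamma$, followed by Price's identity, gives
$$\eta^{-2}\,\mathbb E[\xi_\gamma(F_s-\tau)]=\mathbb E\,\partial_K(F_s-\tau).$$
Let $\mathcal R_s=\mathbb Ee_s^2$ under the prior. Using $|F_s-\tau|\le e_s$, Lemma 6 and Cauchy–Schwarz, we obtain
$$\mathbb E\,\partial_K\tau\le\sqrt{\mathcal R_s}\,\big(\eta^{-1}+\sqrt{\mathcal I_s}\big).\tag{7}$$
By (5) and (6), every good seed has $\mathcal R_s\gtrsim\min\{\eta^2,v^2/(Ln)\}$. Lemma 5 gives $\mathbb E_s\mathcal R_s\le12\mathcal R$. Since $q\le\max\{1,2N/L\}$,
$$\mathcal R\gtrsim\min\Big\{\frac Lv,\ \frac{L^2}{vN},\ \frac{v^2}{Ln}\Big\}.$$
The first term is at least $1/v$. The second is at least $\frac vn(n/N)^{1/3}$. The third is at least $\frac12\min\{v^2/n,\frac vn(n/N)^{1/3}\}$. ∎

### Proof of Theorem 4

We repeat the preceding argument with real-valued columns, for which the information matrices are constant.

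**1. The data.** Put $\sigma^2=20\log n$, $x=g/\sigma$ and $y=g'/\sigma$, and set all other columns to zero. The linear release and the clipped learner are defined even if $x$ or $y$ leaves the cube. Redefine $\tau=g^\top g'/(\sigma^2n)$, and define $F_s,e_s$ accordingly.

For standard Gaussian marginals, an entry leaves $[-1,1]$ with probability at most $4n^{-9}$, and $\mathbb E\tau^4\lesssim1$. Cauchy–Schwarz and the first claim of Lemma 5 give
$$\mathbb E_s\mathbb Ee_s^2\le\mathcal R+O(1/n)\lesssim\mathcal R.$$

Each $F_s$ is a Gaussian convolution of a bounded function, composed with a linear map, so it has bounded derivatives. If party 1 uses noise variance $\nu_1\ge v$, the score of its message with respect to $g$ has the constant covariance
$$J_s=(B_s^1)^\top B_s^1/(\sigma^2\nu_1),$$
whose trace is at most $n/v$. The same holds for party 2. The bound on $\partial_KF_s$ in Lemma 6 holds with these scores, by the same proof.

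**2. The prior.** Let $L=\lceil v\sqrt{N/n}\rceil$ and $\theta^2=1/(80\log n)$. Form the groups, the projections and $A$ as before, so that (3) holds. Choose a smooth 1-Lipschitz function $\chi$ with $|\chi|\le3/4$ and $\chi(t)=t$ on $[-1/2,1/2]$. Put $C=\chi(A)$.

A 1-Lipschitz function of symmetric matrices is 1-Lipschitz in Frobenius norm. Hence $K=\partial C/\partial\xi_\gamma$ always satisfies $\|K\|_F\le\sqrt n$. Also $K=P_\gamma$ when $\|A\|<1/2$, and by Lemma 2 this fails with probability at most $2n^{-9}$. Therefore
$$\mathbb E\,\partial_K\tau=\frac{\mathbb E\operatorname{tr}K}{\sigma^2n}\ge\frac1{3\sigma^2},\qquad\mathcal I_s\le\frac{32Ln}{v^2}+2n^{-9}\cdot\frac{n^3}{v^2}\le\frac{33Ln}{v^2}.$$

**3. Conclusion.** Inequality (7) holds as before. Averaging over seeds gives
$$\mathcal R\gtrsim\sigma^{-4}\min\Big\{\theta^2,\ \frac{\theta^2L}N,\ \frac{v^2}{Ln}\Big\}\gtrsim\frac1{\log^3n}\min\Big\{1,\ \frac{v^2}n,\ \frac v{\sqrt{nN}}\Big\}.$$
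This is the stated bound. ∎
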